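# Adapting to Unknown Sparsity: A Coordinatewise Proof for a Non-separable Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Averaging a spike-and-slab prior over its mixing weight produces a penalty that does not split across coordinates. For sparse normal means with $p_n$ strong signals, Ročková and George (2016) showed that the fully Bayes Spike-and-Slab LASSO selects between $p_n$ and $2p_n+1$ coordinates with probability at least $1-2/n$. Their argument rests on inequalities for ratios of Appell functions. We give a short, self-contained proof that varies one coordinate at a time and uses beta-binomial conjugacy in place of special functions. It needs signals of order $\sqrt{\log n}$ rather than $\sqrt{p_n\log n}$, and it gives exact support recovery when the spike is sharp enough. One further union bound covers every polynomial rate for the spike penalty when $p_n\to\infty$.

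## 1 Introduction

### 1.1 Global versus Coordinatewise

A non-separable penalty can be hard to compare at two distant vectors, yet easy to compare at two vectors that differ in one entry. We use this to simplify the theory of the fully Bayes Spike-and-Slab LASSO. The data are

$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1}$$

where $\beta_0$ has $p_n$ nonzero entries, each at least $b_0$ in absolute value. For $\lambda_0>\lambda_1>0$, let $\psi_0(t)=\frac{\lambda_0}{2}e^{-\lambda_0|t|}$ be the spike and $\psi_1(t)=\frac{\lambda_1}{2}e^{-\lambda_1|t|}$ the slab. The prior is

$$\pi(\beta)=\int_0^1\prod_{i=1}^n\big[\theta\psi_1(\beta_i)+(1-\theta)\psi_0(\beta_i)\big]\,d\pi(\theta),\qquad \theta\sim\mathscr B(1,n), \tag{2}$$

and the global mode $\widehat\beta$ maximizes $Q(\beta)=-\frac12\|y-\beta\|^2+\log\pi(\beta)$. Write $\widehat p=\|\widehat\beta\|_0$ and $\bar\lambda=2\sqrt{\log n}$.

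Theorem 1 of Ročková and George (2016), henceforth RG, assumes that $\lambda_0/\lambda_1=n^\alpha$, $\lambda_1<\bar\lambda$ and $b_0>C_1\sqrt{p_n\log n}$. It concludes that

$$\mathsf P\big(p_n\le\widehat p\le 2p_n+1\big)\ge 1-2/n. \tag{3}$$

The slab penalty $\lambda_1$ is a fixed constant there (RG, Section 3). The statement asks that $\alpha$ and $C_1$ be positive, while the proof takes $\alpha$, $C_1$ and $n$ sufficiently large. We prove (3) in that regime, and also for all positive $\alpha$ and $C_1$ when $p_n\to\infty$. For bounded $p_n$, we show that restrictions on both constants are unavoidable.

The proof of RG, which is the only one we know, starts from the global comparison $Q(\widehat\beta)\ge Q(\beta_0)$. It must therefore control $\pi(\beta_0)/\pi(\widehat\beta)$, and this takes four lemmas on ratios of Appell functions and related integrals. Global comparisons also underlie the dimension bounds for regression in Ročková and George (2018) and Nie and Ročková (2023). Bai et al. (2021) survey the area.

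### 1.2 Conditioning on the Other Coordinates

We use only that $\widehat\beta$ is a *coordinatewise mode*, meaning that no change of a single entry increases $Q$. The proof has three steps:

- Comparing a scalar mode with the points $y$ and $0$ bounds its shrinkage and its selection threshold (Section 2).
- Each $\widehat\beta_i$ is such a scalar mode, with a mixing weight that conjugacy controls (Section 3).
- A Gaussian tail bound then shows that all signals, and few or no noise coordinates, are selected (Section 4).

The reduction to one coordinate is not new. It appears in derivative form in equations (21)–(22) of RG, and Ročková and George (2018), building on Zhang and Zhang (2012), use it to characterize the global mode. Our contribution is to show that two elementary estimates turn this reduction into a complete proof of (3). No result from these papers is assumed. Section 5 closes with a discussion.

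Throughout, $n\ge2$, and $S$ and $\widehat S$ are the supports of $\beta_0$ and $\widehat\beta$. The vector $\beta_{\setminus i}$ omits the $i$th entry of $\beta$. We write $\mathsf P$ for probability under (1), and $\Pi$ and $\mathsf E$ for probability and expectation under the prior. Conditioning on $\beta_{\setminus i}$ is defined at every point by Bayes' formula.

## 2 Spike-and-Slab LASSO in One Coordinate

For a scalar $y$ and a number $R>0$, put $g=A+B$, where

$$A(t)=e^{-(y-t)^2/2-\lambda_1|t|},\qquad B(t)=R\,e^{-(y-t)^2/2-\lambda_0|t|}. \tag{4}$$

These are the slab and spike parts of an unnormalized posterior density.

**Lemma 1.** *Let $t$ maximize $g$.*

*(a) We have $|y-t|\le 2\lambda_1+\sqrt{2\log(1+R)}$.*

*(b) If $t\ne0$ and $|y|\le\lambda_0/2$, then $e^{y^2/2}>R/2$.*

*Proof.* Put $d=|y-t|$. Since $\lambda_0>\lambda_1$,

$$e^{-\lambda_1|y|}\le g(y)\le g(t)\le(1+R)\,e^{-d^2/2-\lambda_1|t|}. \tag{5}$$

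Hence $d^2/2\le\lambda_1d+\log(1+R)$, which gives (a).

For (b), comparing the right side of (5) with $g(0)=(1+R)e^{-y^2/2}\le g(t)$ shows that $d\le|y|\le\lambda_0/2$. Because $t\ne0$, we have $g'(t)=0$, and so

$$\lambda_1A(t)+\lambda_0B(t)=d\,g(t)\le\tfrac{\lambda_0}{2}\,[A(t)+B(t)].$$

Thus $B(t)\le A(t)\le1$, and $Re^{-y^2/2}<g(0)\le g(t)\le2$. ∎

*Remark 1.* Ročková (2018) locates the selection threshold more precisely, and also shows that the slab dominates at a nonzero mode. We need this dominance only for $|y|\le\lambda_0/2$, where the first-order condition supplies it.

## 3 Bounds for the Fully Bayes Mixing Weight

The $i$th factor in (2) is linear in $\theta$. Therefore

$$\pi(\beta)=\pi(\beta_{\setminus i})\Big\{\mathsf E[\theta\mid\beta_{\setminus i}]\,\psi_1(\beta_i)+\big(1-\mathsf E[\theta\mid\beta_{\setminus i}]\big)\,\psi_0(\beta_i)\Big\}.$$

When $\lambda_0/\lambda_1=n^\alpha$, the entry $\widehat\beta_i$ of a coordinatewise mode thus maximizes the function $g$ of Section 2, with $y=y_i$ and $R=R_i$, where

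$$R_i=n^\alpha\,\frac{1-\theta_i}{\theta_i},\qquad \theta_i=\mathsf E[\theta\mid\widehat\beta_{\setminus i}].$$

The next lemma contains all that we need to know about $R_i$.

**Lemma 2.** *With $k=\|\widehat\beta_{\setminus i}\|_0$,*

$$\frac{n}{k+1}\le\frac{1-\theta_i}{\theta_i}\le 2n-1 .$$

*Proof.* Generate the prior by drawing labels $\gamma_j\mid\theta\overset{iid}{\sim}\text{Bernoulli}(\theta)$ and then, independently, $\beta_j\sim\psi_{\gamma_j}$. Given $\gamma_{\setminus i}$ and $\beta_{\setminus i}$, the weight $\theta$ has a beta distribution with mean $(1+\sum_{j\ne i}\gamma_j)/(2n)$. Averaging over the labels,

$$2n\,\theta_i=1+\sum_{j\ne i}\Pi(\gamma_j=1\mid\widehat\beta_{\setminus i}). \tag{6}$$

In particular $2n\theta_i\ge1$, which is the upper bound. If $j\neq i$ and $\widehat\beta_j=0$, then

$$\Pi(\gamma_j=1\mid\theta,\widehat\beta_{\setminus i})=\frac{\theta\lambda_1}{\theta\lambda_1+(1-\theta)\lambda_0}\le\theta,$$

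so the $j$th term in (6) is at most $\theta_i$. The other $k$ terms are at most 1. Hence $2n\theta_i\le1+k+(n-1-k)\theta_i$, that is, $n\theta_i\le(k+1)(1-\theta_i)$. ∎

*Remark 2.* The first inequality is the leave-one-out form of the upper bound in Lemma 3 of RG, obtained there from Appell functions. Conjugacy is a familiar tool for such priors. Bai et al. (2022) note that $\mathsf E[\theta\mid\widehat\beta]$ approaches an ordinary beta posterior mean as $\lambda_0\to\infty$, and Ročková (2024) bounds posterior odds in a similar spirit for a point-mass spike.

## 4 Selection Properties of the Global Mode

We can now prove the main result. It allows $\lambda_1$ to vary with $n$. For fixed $\lambda_1$, as in RG, the condition $\lambda_0\ge2\bar\lambda$ holds automatically for large $n$.

**Theorem 1.** *Assume $\lambda_0/\lambda_1=n^\alpha$ with $\alpha>0$, $\lambda_1<\bar\lambda$ and $\lambda_0\ge2\bar\lambda$. Assume $b_0\ge(9+\alpha)\sqrt{\log n}$. The following hold simultaneously for all coordinatewise modes, and so for every global mode.*

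*(i) If $\alpha\ge3$, then $\widehat S=S$ with probability at least $1-1/n$.*

*(ii) For any $\alpha>0$ and all $n\ge n_0(\alpha)$, with probability at least $1-1/n-n^{-\alpha(p_n+2)}$,*

$$S\subseteq\widehat S\qquad\text{and}\qquad p_n\le\widehat p\le2p_n+1 .$$

*Proof.* Recall that $\mathsf P(|\varepsilon_i|>x)\le e^{-x^2/2}/x$ for $x>0$. The event $\tau_0=\{\max_i|\varepsilon_i|\le\bar\lambda\}$ therefore has probability at least $1-1/n$. We work on $\tau_0$.

*Signals.* Lemma 2 gives $1+R_i\le2n^{1+\alpha}\le n^{2+\alpha}$. By Lemma 1(a),

$$|\widehat\beta_i-\beta_{0i}|\le3\bar\lambda+\sqrt{(4+2\alpha)\log n}\le(8+\alpha/2)\sqrt{\log n}<b_0. \tag{7}$$

Hence $S\subseteq\widehat S$.

*Noise.* If $i\in\widehat S\setminus S$, then $|y_i|=|\varepsilon_i|\le\lambda_0/2$, and Lemma 2 applies with $k+1=\widehat p$. By Lemma 1(b),

$$e^{\varepsilon_i^2/2}>\frac{n^{1+\alpha}}{2\widehat p}. \tag{8}$$

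The left side is at most $n^2$ on $\tau_0$. For $\alpha\ge3$, the right side is at least $n^3/2\ge n^2$. No such $i$ can then exist, which proves (i).

*Counting.* For (ii), put $x_m=\sqrt{2\log[n^{1+\alpha}/(4m)]}$ for $1\le m\le n$, taking $n$ so large that $x_n\ge8e$. Suppose that $\widehat p>2p_n+1$. Then $m=|\widehat S\setminus S|$ satisfies $m\ge p_n+2$ and $\widehat p\le2m$. By (8), at least $m$ of the $|\varepsilon_i|$ exceed $x_m$. By independence and $\binom nm\le(en/m)^m$, the probability that this happens for some $m\ge p_n+2$ is at most

$$\sum_{m=p_n+2}^n\binom nm\Big(\frac{4m}{n^{1+\alpha}x_m}\Big)^m\le\sum_{m\ge p_n+2}\Big(\frac{4e}{n^\alpha x_n}\Big)^m\le n^{-\alpha(p_n+2)}. \tag{9}$$

This proves (ii). ∎

*Remark 3.* Inequality (8) bounds the $p$-value of each false selection by a multiple of $\widehat p/n$. This is a form of the self-consistency condition of Blanchard and Roquain (2008). Counting exceedances of such thresholds is a standard device in false discovery rate estimation (Abramovich et al., 2006). The demanding requirement $x_n\ge8e$ serves only to remove a constant: the middle sum in (9) is at most $2(7n^{-\alpha})^{p_n+2}$ as soon as $n^\alpha\ge16$.

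### 4.1 Adapting to the Sparsity Level

Theorem 1 of RG now follows, with its constants made explicit.

**Corollary 1.** *Let $\lambda_1<\bar\lambda$ be fixed, or merely bounded away from zero. Let $\lambda_0/\lambda_1=n^\alpha$ and $b_0>C_1\sqrt{p_n\log n}$, where $\alpha,C_1>0$. Then (3) holds for all large $n$ in each of the following cases:*

*(a) $p_n\to\infty$, with $\alpha$ and $C_1$ arbitrary;*

*(b) $p_n$ is arbitrary, $\alpha(p_n+2)\ge1$ and $C_1\ge9+\alpha$.*

*Proof.* In both cases, for large $n$, we have $\lambda_0=\lambda_1n^\alpha\ge2\bar\lambda$ and $n^{-\alpha(p_n+2)}\le1/n$, and every nonzero $|\beta_{0i}|$ is at least $(9+\alpha)\sqrt{\log n}$. Apply Theorem 1(ii). ∎

Case (b) includes every $\alpha\ge1/2$. For the large $\alpha$ treated in the proof of RG, part (i) of Theorem 1 already suffices, so the counting step can be skipped. Indeed, if $\lambda_1<1$, $\alpha\ge3+\log_2(1/\lambda_1)$ and $C_1\ge9+\alpha$, then $\lambda_0\ge4n\ge2\bar\lambda$, and (3) holds for every $n\ge2$.

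*Remark 4.* The restrictions in Corollary 1 cannot simply be deleted, because (3) would then be false.

First, the condition $\alpha(p_n+2)\ge1$ is sharp. Fix $\lambda_1$ and $p_n=p$ with $\alpha(p+2)<1$. By Lemmas 1(a) and 2, coordinate $i$ is selected whenever $|y_i|>u=2\lambda_1+\sqrt{2\log(2n^{1+\alpha})}$. A noise coordinate passes this level with probability $q=n^{-1-\alpha+o(1)}$. A signal larger than $u$ passes it with probability at least $1/2$. For such signals, however strong,

$$\mathsf P(\widehat p\ge2p+2)\ge2^{-p}\binom{n-p}{p+2}q^{p+2}(1-q)^{n}=n^{-\alpha(p+2)+o(1)},$$

which eventually exceeds $2/n$.

Second, $C_1$ cannot be arbitrary when $p_n$ is bounded. Fix $\lambda_1$, and take $\alpha=6$ and a single signal equal to $\sqrt{\log n}$. On $\tau_0$ and for large $n$, every $i$ has $|y_i|\le3\sqrt{\log n}\le\lambda_0/2$ and $e^{y_i^2/2}\le n^{9/2}\le R_i/2$. Lemma 1(b) gives $\widehat p=0$.

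Third, $\lambda_1$ cannot decay arbitrarily fast. If $\lambda_1=n^{-\alpha}$, then $\lambda_0=1$. Whenever $|y_i|>1$, the function $g$ increases as $t$ leaves $0$ in the direction of $y_i$. Hence $\widehat p$ is of order $n$ with probability tending to one.

### 4.2 Adapting the Selection Thresholds

RG combine their theorem with their Appell function bounds to show that the posterior odds $(1-\theta_i)/\theta_i$ have the oracle order $n/p_n$. This conclusion also follows from (6).

**Corollary 2.** *Under the conditions of either part of Theorem 1, and with the probability stated there,*

$$\frac{n}{2(p_n+1)}\le\frac{1-\theta_i}{\theta_i}\le\frac{4n}{p_n+1},\qquad i=1,\dots,n.$$

*Proof.* We work on the event used in the proof of Theorem 1. The lower bound is Lemma 2 with $k\le2p_n+1$.

For the upper bound, take $j\in S\setminus\{i\}$. By (7), $|\widehat\beta_j|\ge(1+\alpha/2)\sqrt{\log n}$. Since $\lambda_0-\lambda_1\ge\bar\lambda$,

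$$\psi_1(\widehat\beta_j)/\psi_0(\widehat\beta_j)=n^{-\alpha}e^{(\lambda_0-\lambda_1)|\widehat\beta_j|}\ge n^2.$$

Given any values of the labels $\gamma_l$, $l\ne i,j$, the prior odds of $\gamma_j=1$ are at least $1/(2n-2)\ge n^{-2}$. Conditioning also on $\widehat\beta_{\setminus i}$ multiplies these odds by the ratio above. Thus $\Pi(\gamma_j=1\mid\widehat\beta_{\setminus i})\ge1/2$, and (6) gives $2n\theta_i\ge(p_n+1)/2$. ∎

The quantity $2\log(1+R_i)$, which governs the selection threshold in equation (26) of RG, therefore equals $2\log[(\lambda_0/\lambda_1)\,n/(p_n+1)]+O(1)$.

## 5 Discussion

The penalty $\log\pi(\beta)$ couples each coordinate to the others through the single number $\theta_i$. For a sharp spike, the proof uses only that $1/(2n)\le\theta_i\le1/2$, which is immediate from (6). The dependence of $\theta_i$ on $\widehat p$ enters only for small $\alpha$ and in Corollary 2. This explains why the integrals defining the penalty never have to be evaluated.

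Since global optimality is not used, the conclusions also hold at every fixed point of exact coordinate ascent. The argument does rely on the normal means likelihood. With correlated regressors, the scalar problem for one coordinate involves the estimation errors of the others, and these would need separate control.
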